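# A Short Derivation of the Spectrum of a SIMPLER Preconditioned Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives a short proof of the theorem of Li and Vuik on SIMPLER preconditioning for a system with $n$ velocity and $m$ pressure unknowns. The theorem says that $2m$ eigenvalues of the preconditioned matrix equal 1, and it identifies the other $n-m$ as the eigenvalues of an explicit matrix. We apply the preconditioner to one vector and read off a block triangular form. The argument needs only the nonsingularity of the matrices which the preconditioner inverts. Two small examples are included.

**Key words.** SIMPLER preconditioner, saddle point system, eigenvalues, null space.

**AMS subject classification.** 65F08, 65N22

## 1 Introduction.

The subject of this note is the spectrum produced by SIMPLER preconditioning of the matrix

$$A=\begin{pmatrix} Q & G\\ G^T & O\end{pmatrix},\qquad Q\in\mathbb R^{n\times n},\quad G\in\mathbb R^{n\times m},\quad \operatorname{rank}(G)=m\leqslant n. \tag{1.1}$$

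Such matrices couple the discrete velocity and pressure of an incompressible flow. Put $D=\operatorname{diag}(Q)$ and $R=-G^TD^{-1}G$. The SIMPLER preconditioned matrix is $\widetilde A=AP^{-1}$, where

$$P^{-1}=M_L^{-1}B_L+B_RM_R^{-1}\,(I-AM_L^{-1}B_L), \tag{1.2}$$

$$B_L=\begin{pmatrix} I&O\\ -G^TD^{-1}&I\end{pmatrix},\quad
M_L=\begin{pmatrix} Q&G\\ O&R\end{pmatrix},\quad
B_R=\begin{pmatrix} I&-D^{-1}G\\ O&I\end{pmatrix},\quad
M_R=\begin{pmatrix} Q&O\\ G^T&R\end{pmatrix}.$$

The SIMPLER algorithm is due to Patankar [5]. In [8], Vuik, Saghir and Boerstoel used it as a preconditioner for a Krylov subspace method; see also the survey [7]. The eigenvalues for the related SIMPLE preconditioner were studied in [3], with extensions in [4, 9].

For SIMPLER, the main result is that of Li and Vuik [2, Proposition 3.1]. Its statement uses the real matrix $D^{1/2}$, so it presupposes that $D$ has positive diagonal entries. Take a singular value decomposition $D^{-1/2}G=U\Sigma V^T$, with $U$ orthogonal of order $n$. Let $M_{22}$ and $\widehat M_{22}$ be the trailing diagonal blocks of order $n-m$ of

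$$M=U^TD^{-1/2}QD^{-1/2}U\qquad\text{and}\qquad \widehat M=M^{-1}=U^TD^{1/2}Q^{-1}D^{1/2}U. \tag{1.3}$$

In terms of characteristic polynomials, their result is

$$\det(\lambda I-\widetilde A)=(\lambda-1)^{2m}\det(\lambda I-M_{22}\widehat M_{22}). \tag{1.4}$$

The only earlier proof of (1.4) known to us is the one in [2]. It inverts $M_L$ and $M_R$ and multiplies out (1.2) to find the blocks of $\widetilde A$. It then substitutes the singular value decomposition into the leading block, and reduces that block by a similarity and a second block computation. The proof below avoids all of these computations. It consists of formula (2.3) and the three observations before Proposition 3.1.

Both of its ingredients are standard. Equations (2.1) and (2.2) are the usual steps of the SIMPLER algorithm [5, 7, 8]. Splitting the velocity space by means of $\ker G^T$ is the basis of null-space methods [6]. Keller, Gould and Wathen [1] used such a splitting to obtain the same count of $2m$ and $n-m$ eigenvalues for constraint preconditioners, and their argument is the closest in spirit to ours. What we add is the observation that, in a suitably weighted basis, the steps of SIMPLER can be solved by inspection. The proof uses no result from these references.

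Throughout, we assume that $Q$, $D$ and $R$ are nonsingular, which is exactly what is needed for (1.2) to be defined. For $R$ this is automatic when $D$ has positive diagonal entries. We write $(f;g)$ for the column vector with blocks $f$ and $g$. If $m=n$, blocks of order $n-m$ are empty and have determinant 1.

## 2 Description of the action of the SIMPLER preconditioned matrix.

Apply (1.2) to a vector $(f;g)$, with $f\in\mathbb R^n$ and $g\in\mathbb R^m$. The first term $(u;p)=M_L^{-1}B_L(f;g)$ is determined by

$$Rp=g-G^TD^{-1}f,\qquad Qu=f-Gp. \tag{2.1}$$

It leaves the residual $(f;g)-A(u;p)=(0;\,g-G^Tu)$. Define $q$ and $v$ by

$$Rq=g-G^Tu,\qquad v=u-D^{-1}Gq. \tag{2.2}$$

The residual equals $M_R(0;q)$, so

$$P^{-1}(f;g)=(u;p)+B_R(0;q)=(v;\,p+q).$$

Since $G^Tv=G^Tu+Rq=g$, multiplication by $A$ gives the following.

**Proposition 2.1.** *Let $Q$, $D$, $R$ be nonsingular, and let $p,u,q,v$ be defined by (2.1) and (2.2). Then*

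$$G^Tv=g\qquad\text{and}\qquad \widetilde A\begin{pmatrix} f\\ g\end{pmatrix}=\begin{pmatrix} Qv+G(p+q)\\ g\end{pmatrix}. \tag{2.3}$$

## 3 Formulations for the spectrum of $\widetilde A$.

Choose $Y,Z\in\mathbb R^{n\times(n-m)}$ such that

$$G^TZ=O,\qquad Y^TG=O,\qquad Y^TDZ=I. \tag{3.1}$$

In the setting of (1.3), take $Y=Z=D^{-1/2}U_2$, where $U_2$ consists of the last $n-m$ columns of $U$. Then (3.1) holds because these columns are orthonormal and orthogonal to the range of $D^{-1/2}G$. Remark 3.1 gives a choice for general $D$.

By (3.1), $Z$ has rank $n-m$, so its columns are a basis of $\ker G^T$. The square matrix $(G\ \ DZ)$ is nonsingular, since multiplying $Ga+DZb=0$ by $Y^T$ gives $b=0$, and then $a=0$. We can therefore describe $(f;g)$ by the coordinates $(a;b;g)$, where

$$f=Ga+DZb,\qquad b=Y^Tf.$$

When $g=0$, the first equation of (2.1) reads $Rp=Ra$, so that

$$p=a,\qquad u=Q^{-1}DZb. \tag{3.2}$$

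We now make three observations from (2.3).

1. $\widetilde A$ leaves the coordinate $g$ unchanged.

2. If $g=0$ and $b=0$, then $u$, $q$ and $v$ vanish by (3.2) and (2.2). Hence $\widetilde A$ fixes $(Ga;0)$.

3. If $g=0$, then $G^Tv=0$, so $v=Zc$ for some $c$. By (3.1) and (2.2), $c=Y^TDv=Y^TDu$. Hence the $b$-coordinate of $\widetilde A(f;0)$ is

$$Y^TQv=(Y^TQZ)\,Y^TDu=Kb,\qquad\text{where}\quad K:=(Y^TQZ)(Y^TDQ^{-1}DZ). \tag{3.3}$$

In the coordinates $(a;b;g)$, these observations give the last block row, the first block column and the middle block of $\widetilde A$, respectively. Thus $\widetilde A$ is similar to

$$\begin{pmatrix} I_m&*&*\\ O&K&*\\ O&O&I_m\end{pmatrix}. \tag{3.4}$$

For $Y=Z=D^{-1/2}U_2$, the two factors of $K$ are $M_{22}$ and $\widehat M_{22}$ by definition (1.3). This completes the proof of the main result.

**Proposition 3.1.** *Let $Q$, $D$, $R$ be nonsingular, let $Y,Z$ satisfy (3.1), and let $K$ be given by (3.3). Then*

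$$\det(\lambda I-\widetilde A)=(\lambda-1)^{2m}\det(\lambda I-K).$$

*In particular, if $D$ has positive diagonal entries, then the formula (1.4) of Li and Vuik holds. That is, counting algebraic multiplicities,*

1. *$2m$ eigenvalues of $\widetilde A$ are equal to 1, and*
2. *the other $n-m$ are the numbers $1-\mu_i$, where $\mu_1,\dots,\mu_{n-m}$ are the eigenvalues of $I-M_{22}\widehat M_{22}$.*

The remarks below are not needed for (1.4).

**Remark 3.1.** Matrices satisfying (3.1) exist whatever the signs in $D$. Let the columns of $Z$ be any basis of $\ker G^T$. Multiplying $Ga+DZb=0$ by $G^TD^{-1}$ gives $Ra=0$, so $a=0$ and then $b=0$. Thus $(G\ \ DZ)$ is invertible, and the last $n-m$ rows of its inverse serve as $Y^T$. Proposition 3.1 therefore applies whenever the preconditioner is defined. The nonsingularity of the Jacobi matrix $D^{-1}(D-Q)$, a standing assumption in [2], is not required.

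**Remark 3.2.** The "multiplicity $2m$" in [2] must be read as a lower bound, because $K$ may also have the eigenvalue 1. Indeed, substituting $v=u-D^{-1}Gq$ and $Qu+Gp=f$ into (2.3) gives

$$(\widetilde A-I)(f;g)=\big((I-QD^{-1})Gq;\ 0\big). \tag{3.5}$$

As $q\in\mathbb R^m$, the rank of $\widetilde A-I$ is at most $m$. So the eigenvalue 1 has at least $n$ independent eigenvectors, and its algebraic multiplicity is at least $\max(n,2m)$.

**Remark 3.3.** Two further formulations in [2] follow quickly. For $g=0$, equations (2.1) and (2.2) give $q=-R^{-1}G^TQ^{-1}(I+GR^{-1}G^TD^{-1})f$. By (3.5), $\widetilde A$ is then block upper triangular with diagonal blocks $I-C$ and $I_m$, where

$$C=(I-QD^{-1})GR^{-1}G^TQ^{-1}(I+GR^{-1}G^TD^{-1}).$$

This yields [2, Proposition 2.1].

Next, in the setting of (1.3), partition $M$ and $\widehat M$ into blocks $M_{ij}$ and $\widehat M_{ij}$. Suppose that $M_{11}$ is nonsingular, and put $S_M=M_{22}-M_{21}M_{11}^{-1}M_{12}$. Eliminating $\widehat M_{12}$ from

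$$M_{11}\widehat M_{12}+M_{12}\widehat M_{22}=O,\qquad M_{21}\widehat M_{12}+M_{22}\widehat M_{22}=I$$

gives $S_M\widehat M_{22}=I$. Hence the $\mu_i$ are the eigenvalues of the generalized problem $M_{22}w=(1-\mu)S_Mw$, which is [2, (3.12)].

## 4 Examples.

We illustrate the results with two exact computations. In both, $m=1$, $G$ is the first unit vector and $D=I$, so $R=-1$. The columns of $Y=Z$ are the remaining unit vectors. Both examples satisfy all the assumptions of [2].

**Example 4.1.** *Let $n=2$, and let the off-diagonal entries $s,t$ of $Q$ satisfy $st\neq0,1$.*

With $\delta=1-st$, we have

$$Q=\begin{pmatrix}1&s\\ t&1\end{pmatrix},\qquad K=\frac1\delta,\qquad
\widetilde A=\begin{pmatrix}1&0&0\\ 0&1/\delta&-st^2/\delta\\ 0&0&1\end{pmatrix}.$$

The eigenvalues of $\widetilde A$ are $1,1,1/\delta$. The multiplicity of 1 is exactly $2m$.

**Example 4.2.** *Let $n=3$, and let every off-diagonal entry of $Q$ equal $1/2$.*

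Now

$$K=\begin{pmatrix}1&\frac12\\ \frac12&1\end{pmatrix}\begin{pmatrix}\frac32&-\frac12\\ -\frac12&\frac32\end{pmatrix}=\frac14\begin{pmatrix}5&1\\ 1&5\end{pmatrix},\qquad
\widetilde A=\frac14\begin{pmatrix}4&0&0&0\\ 0&5&1&-1\\ 0&1&5&-1\\ 0&0&0&4\end{pmatrix}.$$

The eigenvalues of $\widetilde A$ are $1,1,1,3/2$. The multiplicity of 1 is $n>2m$, in agreement with Remark 3.2.

## 5 Concluding remarks.

The theorem of Li and Vuik follows from one pass through the SIMPLER algorithm and one change of basis. The proof also shows where the number $2m$ comes from. The pressure prediction (2.1) solves every problem with right-hand side $(Ga;0)$ exactly, which gives the first identity block in (3.4). The correction (2.2) enforces the continuity equation exactly, which gives the second. The rest of the spectrum belongs to $K$, which describes one solve with $Q$ and one multiplication by $Q$, each projected onto the discretely divergence-free velocities.
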